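# Hierarchical Overlapping Coordination Under Periodic Linear Constraints: Polynomial Convergence and an Exact Test for Scalability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical overlapping coordination (HOC) solves a large design problem by cycling through several decompositions while keeping the design feasible. Its known rank condition for convergence fails for ordinary network balance equations and gives no iteration count. We study smooth, strongly convex objectives with local terms, under linear equations that repeat from cell to cell in a $d$-dimensional box; every equation that meets the box is imposed. For every such system, $d+1$ decompositions with subproblems of bounded size make HOC converge in a number of iterations polynomial in the size of the box. No constraint qualification is needed. Either the iteration count is bounded on all large boxes, or every choice of decompositions with bounded subproblems needs, in the worst case, at least order $N^2$ steps on cubes of side $N$. A rank test on the syzygy matrices of the constraints, decidable for rational data, tells which case occurs. With full stencils, almost every underdetermined system passes the test precisely when the variables per cell outnumber the equations by at least $d-2$. Given a strictly feasible start, a barrier extends polynomial convergence to smooth convex inequality constraints.

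## Nomenclature

| Symbol | Meaning |
|---|---|
| $A$, $A_N$ | polynomial constraint matrix; constraint matrix at size $N$ |
| $B_0,B_1,\dots$ | successive syzygy matrices of $A$ |
| $B_N$ | matrix of local feasible moves at size $N$ |
| $b$ | largest number of variables in a subproblem |
| $d$ | dimension of the lattice of cells |
| $k$ | number of decompositions |
| $m$, $n$ | numbers of equations and variables per cell |
| $N$, $\underline N$, $\overline N$ | size vector; $\min_t N_t$; $1+\max_t N_t$ |
| $r$, $\rho$ | overlap of the decompositions; range of the design functions |
| $\iota(z)$ | number of coordinates of $z$ off the unit circle |
| $\kappa$ | condition number $L/\mu$ of the objective |
| $\sigma_N$ | smallest nonzero singular value of $B_N$ |

## I. Introduction

Many large engineering systems are assembled from copies of one unit, such as the junctions of a distribution grid, the joints of a lattice truss, or the stages of a process. The balance equations are then the same in every unit, whereas loads and costs vary. We consider design problems of the form

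$$\min_x f(x)\quad\text{subject to}\quad A_Nx=c \tag{1}$$

where $A_N$ applies a fixed stencil throughout a box of cells. Neither $f$ nor $c$ is assumed periodic.

Hierarchical overlapping coordination (HOC) was introduced by Macko and Haimes [1]. It fixes the linking variables of one decomposition, solves the resulting independent subproblems, and passes to another decomposition. It needs no master problem and no multipliers, and every iterate is feasible.

Michelena et al. [2] and Park et al. [3] gave a sufficient condition for convergence with two decompositions. The rows that select the linking variables, together with a basis of the constraint rows, must be linearly independent. Reference [2] also reported iteration counts that stayed constant as the test problems grew from 25 to 500 variables. Two questions remain. When do convergent decompositions with small subproblems exist? When is the iteration count independent of problem size?

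We answer both questions for Problem (1), with a smooth, strongly convex objective made of local terms and with the closed boundary defined in Sec. II.

1. Convergent decompositions with bounded subproblems always exist, and the iteration count is polynomial in the size of the box (Corollary 3.5). This includes systems for which no nontrivial decomposition satisfies the condition of Ref. [2].
2. A new rank condition is necessary and sufficient for a bounded iteration count on large boxes. When it fails, the worst-case count is at least quadratic in the shortest side, whatever bounded subproblems are used (Corollary 4.4).
3. For underdetermined systems with full stencils, the condition holds for almost all coefficients if and only if $n-m\ge d-2$ (Theorem 4.6). Size independence is thus typical in up to three dimensions.

Several other theories address related questions. Subspace correction converges linearly when a stable splitting of the feasible directions is given [4]. Such splittings are known for particular operators, notably divergence and curl [5]. Feasible randomized block methods have been analyzed for linear coupling constraints [6,7]. Overlapping Schwarz methods for constrained problems have rates that improve exponentially with the overlap [8,9], but they exchange multipliers, do not maintain feasibility, and assume uniform regularity of the constraints. Here the splitting and its stability are derived for an arbitrary stencil.

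Our tools come from algebra and complex analysis. Polynomial modules are the standard description of constant-coefficient difference equations [10], and Diaconis and Sturmfels [11] used Hilbert's basis theorem to obtain finite sets of feasible moves. Norm bounds for polynomial division were studied by Shalit [12]. Our polynomial bound is deduced from a division theorem of Hörmander [13]. Our rank condition has the form of the criterion for privileged polydiscs, developed by Douady, Siu, and Pourcin [14–16] for fixed spaces of holomorphic functions. We need a version that is uniform over finite boxes, and we prove it directly.

## II. Hierarchical Overlapping Coordination of Periodic Systems

### A. Periodic Constraints

A *periodic system* consists of finitely many real coefficients $a_{ij,e}$, with $1\le i\le m$, $1\le j\le n$, and $e\in\mathbb Z^d$, together with offsets $\nu_1,\dots,\nu_n\in\mathbb Z_{\ge0}^d$. For a size $N\in\mathbb Z_{\ge0}^d$, the variables are $x_j(p)$ with $0\le p\le N-\nu_j$. Vector inequalities are componentwise, and $p$ is called the cell of the variable. Set $x_j(p)=0$ for all other $p$. The constraints $A_Nx=c$ are

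$$\sum_{j,e}a_{ij,e}\,x_j(p-e)=c_i(p),\qquad 1\le i\le m,\quad p\in\mathbb Z^d \tag{2}$$

The boundary is *closed*: every equation containing a variable of the box is imposed. Examples are a grid network with prescribed supplies, a lattice truss with prescribed nodal forces, and a time-invariant linear system with prescribed initial and final states.

We assume that Eq. (2) is solvable and that $\ker A_N\ne0$, since otherwise there is nothing to optimize. The objective is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and is a sum of local terms. Each term and each equation involves a set of cells of diameter at most an integer $\rho\ge1$. Distances between cells are measured in the maximum norm; other norms are Euclidean.

The constants $C$, $N_0$, and $s$ below depend only on the periodic system. The value of $C$ may change between occurrences.

### B. Generic HOC Algorithm

A *decomposition* consists of a set of linking variables and a partition of the other variables into blocks. Each constraint and each objective term may involve nonlinking variables from only one block. Given $k$ decompositions, the algorithm is as follows.

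*Step 1.* Choose a feasible point.

*Step 2.* For each decomposition in turn, hold its linking variables at their current values and minimize $f$ subject to the constraints. This splits into one subproblem per block.

*Step 3.* Repeat step 2.

One minimization in step 2 is an *HOC step*, and a pass through all $k$ decompositions is an *iteration*. The *gap* at $x$ is $f(x)-f^*$, where $f^*$ is the optimal value.

### C. Overlap of Decompositions

The decompositions have *overlap* $r$ if every set of cells of diameter at most $r$ is free of linking variables in at least one of them. The following is the usual shifted-grid construction.

**Lemma 2.1.** For every $r$ and $N$, there are $d+1$ decompositions with overlap $r$ whose blocks have at most $n[(d+1)(\rho+r)]^d$ variables.

*Proof.* Put $\ell=(d+1)(\rho+r)$. For $j=0,\dots,d$, let
$$Z_j=j(\rho+r)+\{0,\dots,\rho-1\}+\ell\mathbb Z$$
A variable is linking in decomposition $j$ if some coordinate of its cell lies in $Z_j$. The other cells form cubes of side less than $\ell$ at mutual distance greater than $\rho$. These cubes define the blocks.

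An interval of diameter at most $r$ meets at most one $Z_j$. A set of cells of diameter at most $r$ therefore meets the linking cells of at most $d$ decompositions. ∎

## III. Convergence Under Linear Constraints

We first encode all sizes $N$ in one algebraic object. Let
$$S=\mathbb R[\xi_1,\eta_1,\dots,\xi_d,\eta_d]$$
be graded by $\mathbb Z^d$, with $\xi_t$ and $\eta_t$ both having the $t$th unit vector as degree. The part $S_M$ of degree $M$ has the basis $\xi^p\eta^{M-p}$, $0\le p\le M$, which we take to be orthonormal. The degree-$N$ part of a graded free module is the orthogonal sum of the spaces $S_{N-e}$, where $e$ runs through the degrees of its generators.

Let $E_0$ be free with generator degrees $\nu_1,\dots,\nu_n$. A design is the element of $(E_0)_N$ with components
$$x_j=\sum_p x_j(p)\,\xi^p\eta^{N-\nu_j-p}$$
After renumbering the equations, we can choose $\omega_i\in\mathbb Z^d$ such that $0\le e\le\nu_j-\omega_i$ whenever $a_{ij,e}\ne0$. Define
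$$A_{ij}=\sum_e a_{ij,e}\,\xi^e\eta^{\nu_j-\omega_i-e}$$
The coefficients of $Ax$ are the left sides of Eq. (2). Thus $A_N$ is the degree-$N$ part of the graded map $A$.

By Hilbert's basis and syzygy theorems [17], there is an exact sequence of finitely generated graded free modules

$$\cdots\longrightarrow E_2\xrightarrow{\;B_1\;}E_1\xrightarrow{\;B_0\;}E_0\xrightarrow{\;A\;}S^m \tag{3}$$

with $E_j=0$ for large $j$. Fix one whose matrices $B_j$ have no zero columns, so that all generator degrees of the $E_j$ are nonnegative. Let $B_N$ denote the degree-$N$ part of $B_0$. From now on, $r$ is the largest entry of a generator degree of $E_1$. Let $\Gamma$ bound, for every $j$, the sum of the absolute values of the coefficients of $B_j$.

**Lemma 3.1.** For every $N$, the columns of $B_N$ span $\ker A_N$. Each column is supported on cells of diameter at most $r$, and $\|B_N\|\le\Gamma$.

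*Proof.* Sequence (3) is exact in each degree. A column of $B_N$ is a monomial $\xi^p\eta^{N-e-p}$ times a column of $B_0$ of degree $e$, so its cells lie between $p$ and $p+e$. Multiplication by a monomial is an isometry, which gives the norm bound. ∎

Every feasible direction is therefore a sum of local feasible moves, even next to an edge or a corner of the box. The size of these moves is controlled by $\sigma_N$, the smallest nonzero singular value of $B_N$. It is the largest number such that

$$\sigma_N\operatorname{dist}(y,\ker B_N)\le\|B_Ny\|\quad\text{for all }y \tag{4}$$

Complex vectors give the same number, and we use complex scalars when convenient.

We need the following result (Ref. [13], Theorem 7.6.11). Let $P$ be a polynomial matrix on $\mathbb C^l$. Let $\varphi$ be plurisubharmonic, with $|\varphi(\zeta)-\varphi(\zeta')|$ bounded for $|\zeta-\zeta'|<1$. Then there are constants $\tau,K\ge0$ such that, for every entire vector function $u$, some entire $v$ satisfies $Pv=Pu$ and

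$$\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-\tau}\le K\int|Pu|^2e^{-\varphi} \tag{5}$$

**Theorem 3.2.** For every periodic system, there are $C$ and $s\ge0$ such that $\sigma_N^{-1}\le C\,\overline N^{\,s}$ for all $N$.

*Proof.* Apply Eq. (5) with $\zeta=(\xi,\eta)\in\mathbb C^{2d}$, $P=B_0$, and $\varphi(\zeta)=\max_l|\zeta_l|$. This function is convex and Lipschitz, so it satisfies the hypotheses. The constants $\tau$ and $K$ do not depend on $N$.

Let $x\in\ker A_N$. By Lemma 3.1, $x=B_0u$ for a polynomial $u$. Take the corresponding $v$, and let $w\in(E_1)_N$ be the degree-$N$ part of its Taylor series. Since $B_0$ is graded, $B_Nw=x$.

Both weights in Eq. (5) depend only on the moduli $|\zeta_l|$. Distinct monomials are therefore orthogonal, and Eq. (5) remains true with $w$ in place of $v$.

For a monomial $\zeta^a$ of total degree $|a|$, put
$$D=2|a|+4d,\qquad c_a=\pi^{2d}\Big/\prod_l(a_l+1)$$
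The integral of $|\zeta^a|^2$ over the polydisc $\varphi\le t$ is $c_at^D$. Hence
$$\int|\zeta^a|^2e^{-\varphi}=c_aD!$$
$$\int|\zeta^a|^2e^{-\varphi}(1+|\zeta|^2)^{-\tau}\ge c_aD!\,[1+2dD(D+1)]^{-\tau}$$
The inequality follows from $|\zeta|^2\le2d\varphi^2$ and Jensen's inequality for the density $t^{D-1}e^{-t}/(D-1)!$, whose second moment is $D(D+1)$.

Every monomial in $x$ or $w$ has total degree within a constant of $\sum_tN_t$. The ratios of the factorials $D!$ that occur are therefore bounded by a polynomial in $\overline N$, and so are the ratios of the $c_a$. Equation (5) gives $\|w\|\le C\overline N^{\,s}\|x\|$. ∎

The next two theorems show that $\sigma_N^{-2}$ determines the worst-case cost of HOC with bounded subproblems. The first is a standard subspace correction argument; compare Ref. [4].

**Theorem 3.3.** With $k$ decompositions of overlap $r$, each iteration multiplies the gap by at most
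$$\left(1+\frac{2\sigma_N^2}{k^2\Gamma^2\kappa}\right)^{-1}$$

*Proof.* Let $x^0,\dots,x^k$ be the points of one iteration, and let $g^j=\nabla f(x^j)$. By optimality, $g^j$ is orthogonal to every vector of $\ker A_N$ that vanishes on the $j$th linking set. In particular, it is orthogonal to $x^{j-1}-x^j$. Convexity and smoothness then give

$$\|g^j-g^{j-1}\|^2\le2L\,[f(x^{j-1})-f(x^j)] \tag{6}$$

By Lemma 3.1 and the overlap, the columns of $B_N$ can be divided into submatrices $B^{(1)},\dots,B^{(k)}$, where the columns of $B^{(j)}$ vanish on the $j$th linking set. Then $B^{(j)\top}g^j=0$, so
$$\|B_N^\top g^k\|^2\le\Gamma^2\sum_j\|g^k-g^j\|^2\le\frac{\Gamma^2k^2}{2}\sum_j\|g^j-g^{j-1}\|^2\le\Gamma^2k^2L\,[f(x^0)-f(x^k)]$$
Let $\Pi$ be the orthogonal projection onto $\ker A_N$, which is the range of $B_N$. Strong convexity gives
$$\|B_N^\top g^k\|^2\ge\sigma_N^2\|\Pi g^k\|^2\ge2\mu\sigma_N^2\,[f(x^k)-f^*]$$
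Combining the last two displays proves the claim. ∎

**Theorem 3.4.** Let $f(x)=\|x\|^2/2$ and $c=0$. There is a feasible starting point from which halving the gap takes at least
$$\frac{1}{C\,b^{d+2s}\,\sigma_N^2}$$
HOC steps if all blocks have at most $b$ variables. This holds even if a new decomposition is chosen at every step.

*Proof.* Let $\Delta$ be the change made by one step. Call two nonlinking variables adjacent if they share an equation, and split $\Delta$ along the connected components. Each piece lies in $\ker A_N$, has at most $b$ variables, and has diameter at most $Cb$.

Factor the greatest common monomial out of a nonzero piece. What remains lies in $\ker A_{N'}$ for some $N'\ge0$ with $\overline{N'}\le Cb$. Apply Theorem 3.2 at size $N'$ and multiply the monomial back. The piece is then $B_Nw'$, where $\|w'\|$ is at most $Cb^s$ times the norm of the piece, and $w'$ is supported within distance $Cb$ of it.

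The pieces use disjoint sets of variables, so at most $Cb^d$ of the vectors $w'$ are nonzero at any one entry. Their sum $w$ satisfies
$$\Delta=B_Nw,\qquad\|w\|^2\le D\|\Delta\|^2,\qquad D=Cb^{d+2s}$$

Start from a unit vector $x^0\in\ker A_N$ with $\|B_N^\top x^0\|=\sigma_N$. Every step then satisfies $|\langle x^0,\Delta\rangle|\le\sigma_N\sqrt D\,\|\Delta\|$. Every step is also an orthogonal projection, so the squared step lengths sum to at most one. After $T$ steps,
$$\|x^T\|\ge\langle x^0,x^T\rangle\ge1-\sigma_N\sqrt{DT}$$
If $T\le1/(16D\sigma_N^2)$, at least $9/16$ of the gap remains. ∎

Lemma 2.1 and Theorems 3.2 and 3.3 give the first main result.

**Corollary 3.5.** Under the assumptions of Sec. II.A, HOC with any $k$ decompositions of overlap $r$ reduces the gap by a factor $\varepsilon\in(0,1)$ within
$$\left\lceil Ck^2\kappa\,\overline N^{\,2s}\ln(1/\varepsilon)\right\rceil$$
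iterations, from any feasible start. Such decompositions exist with $k=d+1$ and with subproblem sizes bounded independently of $N$.

## IV. Convergence Independent of Problem Size

It remains to decide when $\sigma_N$ stays bounded away from zero. Regard $z_t=\xi_t/\eta_t$ as a point of $\mathbb P^1=\mathbb C\cup\{\infty\}$. The rank of $B_j(z)$ is well defined for $z\in(\mathbb P^1)^d$, because rescaling $(\xi_t,\eta_t)$ only rescales rows and columns. Its maximum over $z$ is the *generic rank* of $B_j$. Let $\iota(z)$ be the number of indices $t$ with $|z_t|\ne1$.

**Scalability condition.** For every $z\in(\mathbb P^1)^d$, the matrix $B_{\iota(z)}(z)$ has its generic rank.

Points with $\iota(z)=0$ test waves in the interior of the box. Points with $\iota(z)=j$ test waves that travel along a face of codimension $j$ and decay away from it.

A *chart* is obtained by choosing, for each $t$, either $w_t=\xi_t/\eta_t$ or $w_t=\eta_t/\xi_t$. Setting the denominators equal to one turns Eq. (3) into an exact sequence over $\mathbb C[w]$, since it amounts to inverting them and taking one graded part. Changing the chart reverses the order of coefficients in some directions and preserves norms.

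For a point $a$ of a chart, let $\mathcal O_a$ be the local ring of rational functions defined at $a$. Let $Q_a$ be the cokernel of $B_0$ over $\mathcal O_a$; it is isomorphic to the image of $A$. Write $\operatorname{pd}Q_a$ for its projective dimension, the least length of a free resolution.

**Lemma 4.1.** The matrix $B_j(a)$ has its generic rank if and only if $\operatorname{pd}Q_a\le j$. In that case, there are matrices $H_i$ over $\mathcal O_a$, for $i\ge j$, such that

$$B_iH_i+H_{i-1}B_{i-1}=I\qquad(i>j) \tag{7}$$

*Proof.* A matrix over $\mathcal O_a$ has its generic rank at $a$ exactly when invertible row and column operations reduce it to $\operatorname{diag}(I,0)$. This is equivalent to freeness of its cokernel. The cokernel of $B_j$ is a $j$th syzygy module of $Q_a$, so it is free exactly when $\operatorname{pd}Q_a\le j$. A free resolution of a free module splits, which gives Eq. (7). ∎

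The scalability condition thus says that $\operatorname{pd}Q_a\le\iota(a)$ for every $a$. It does not depend on the choice of sequence (3).

**Theorem 4.2.** If the scalability condition holds, then $\sigma_N\ge1/C$ whenever $\underline N\ge N_0$.

*Proof.* We compare the box with products of lines and half-lines, on which the matrices do not depend on $N$.

*Auxiliary spaces.* In one direction, and for a degree $M\ge0$, consider square-summable sequences on four sets of integers:
$$\text{interval: }[0,M],\qquad\text{line: }\mathbb Z,\qquad\text{left: }(-\infty,-1],\qquad\text{right: }[M+1,\infty)$$
On each type, let $\xi$ and $\eta$ map degree $M$ to degree $M+1$ by
$$(\xi x)(p)=x(p-1),\qquad(\eta x)(p)=x(p)$$
with missing values read as zero. These maps are commuting contractions. Extension by zero and restriction commute with them and give an exact sequence

$$0\to\text{interval}\to\text{line}\to\text{left}\oplus\text{right}\to0 \tag{8}$$

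Choose one of the four types in each direction, and call the choice $\theta$. Let $X^\theta_M$ be the space of square-summable arrays on the product of the index sets. Take $N_0$ at least as large as every entry of every generator degree of the $E_i$. Define $Y_i^\theta$ by replacing each summand $S_{N-e}$ of $(E_i)_N$ by $X^\theta_{N-e}$. The matrices $B_i$ then act as maps $Y_{i+1}^\theta\to Y_i^\theta$ of norm at most $\Gamma$, and consecutive maps compose to zero.

Let $h$ be the number of directions of type left or right. We claim that, with $C$ independent of $N$,

$$\text{for }i>h\text{ and }y\in Y_i^\theta,\text{ some }u\in Y_{i+1}^\theta\text{ satisfies }\|y-B_iu\|\le C\|B_{i-1}y\| \tag{9}$$

The proof is by induction on the number of directions of type interval.

*No interval directions.* In a direction of type line or left, $\eta_t$ acts as the identity, and we use $w_t=\xi_t/\eta_t$. In a direction of type right, reindex by $p\mapsto M-p$. Then $\xi_t$ acts as the identity, and we use $w_t=\eta_t/\xi_t$.

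All the spaces $X_M^\theta$ are now one fixed Hilbert space. The $w_t$ act on it as fixed commuting contractions, and those of the line directions are unitary.

Let $\mathcal W$ be the Banach algebra of series in $w$ with absolutely summable coefficients, with negative powers allowed only in the line directions. It acts boundedly on this Hilbert space. Its characters are the evaluations at points of the compact set
$$\mathcal K=\{w:\ |w_t|=1\text{ in line directions},\ |w_t|\le1\text{ otherwise}\}$$

Every $a\in\mathcal K$ has $\operatorname{pd}Q_a\le\iota(a)\le h$. Clearing denominators in Eq. (7) gives polynomial matrices $H_i^a$ and a polynomial $q_a$ such that
$$B_iH_i^a+H_{i-1}^aB_{i-1}=q_aI\quad(i>h),\qquad q_a(a)\ne0$$
Finitely many of the $q_a$ have no common zero on $\mathcal K$. They lie in no common maximal ideal of $\mathcal W$, so $\sum_a\psi_aq_a=1$ for some $\psi_a\in\mathcal W$.

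The operators $H_i=\sum_a\psi_aH_i^a$ are bounded, are independent of $N$, and satisfy Eq. (7) for $i>h$. Taking $u=H_iy$ proves Eq. (9).

*Induction step.* Select an interval direction. Sequence (8) gives
$$0\to Y^\theta\to Y\xrightarrow{\;R\;}Y''\to0$$
where $R$ is restriction to the outside of the interval. By induction, Eq. (9) holds in $Y$ for $i>h$ and in $Y''$ for $i>h+1$.

Let $y\in Y_i^\theta$ with $i>h$, and put $\delta=\|B_{i-1}y\|$. Choose $u\in Y_{i+1}$ with $\|y-B_iu\|\le C\delta$. Since $Ry=0$, we have $\|B_iRu\|\le C\delta$. Apply Eq. (9) to $Ru$ in $Y''$ and extend the result by zero. This gives $v\in Y_{i+2}$ with
$$\|R(u-B_{i+1}v)\|\le C^2\delta$$
Write $u-B_{i+1}v=u'+u''$, where $u'\in Y_{i+1}^\theta$ is the part inside the interval. Then $\|u''\|\le C^2\delta$, and
$$\|y-B_iu'\|=\|y-B_iu+B_iu''\|\le(C+\Gamma C^2)\delta$$
This completes the induction.

Finally, take all directions of type interval and $i=1$. Since $B_0B_1=0$, Eq. (9) gives $\operatorname{dist}(y,\ker B_N)\le C\|B_Ny\|$. ∎

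**Theorem 4.3.** If the scalability condition fails, then $\sigma_N\le C/\underline N$ whenever $\underline N\ge N_0$.

*Proof.* Choose $a$ with $\operatorname{pd}Q_a>\iota(a)$, and use a chart in which all $|a_t|\le1$. Let $J=\{t:|a_t|=1\}$ and let $I$ be its complement, so that $|I|=\iota(a)$. The set $J$ is nonempty because $\operatorname{pd}Q_a\le d$. Put
$$\bar{\mathcal O}=\mathcal O_a/(w_t-a_t:t\in J)$$

*An algebraic obstruction.* We first show that sequence (3) is not exact at $E_1$ over $\bar{\mathcal O}$. Its homology there is $\operatorname{Tor}_1(Q_a,\bar{\mathcal O})$, the first Koszul homology of $Q_a$ for the sequence $(w_t-a_t)_{t\in J}$.

Over a Noetherian local ring, a sequence in the maximal ideal whose first Koszul homology on a nonzero finitely generated module vanishes is regular on that module (Ref. [18], Theorem 16.5). Vanishing would therefore give $\operatorname{depth}Q_a\ge|J|$. The Auslander–Buchsbaum formula $\operatorname{pd}Q_a+\operatorname{depth}Q_a=d$ (Ref. [18], Theorem 19.1) would then give $\operatorname{pd}Q_a\le|I|$, a contradiction.

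After clearing denominators, we obtain a polynomial vector $v(w_I)$ such that
$$B_0(w_I,a_J)\,v=0,\qquad v\notin\operatorname{im}B_1(w_I,a_J)\text{ over }\bar{\mathcal O}$$
By Krull's intersection theorem, $v$ remains outside this image modulo some power of the maximal ideal. Hence there is a linear functional $\lambda$, a finite combination of derivatives at $a_I$, that vanishes on the image and has $\lambda(v)=1$. Since $|a_t|<1$ for $t\in I$, it is bounded in the coefficient norm, uniformly in the degree.

For $y\in(E_1)_N$, define $\Lambda(y)=\lambda(y(\,\cdot\,,a_J))$. By exactness of Eq. (3), $\Lambda$ vanishes on $\ker B_N$. The Cauchy–Schwarz inequality therefore gives

$$|\Lambda(y)|\le C\prod_{t\in J}(N_t+1)^{1/2}\operatorname{dist}(y,\ker B_N) \tag{10}$$

*A slowly varying wave.* For $t\in J$, set $M_t=\lfloor N_t/4\rfloor$ and
$$\phi_t(w_t)=\sum_{p=0}^{2M_t}\min(p,2M_t-p)\,(w_t/a_t)^p$$
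Then
$$\phi_t(a_t)=M_t^2,\qquad\|\phi_t\|\le\sqrt2\,M_t^{3/2},\qquad\|(w_t-a_t)\phi_t\|=\sqrt{2M_t}$$
For large $\underline N$, the vector $y=v\prod_{t\in J}\phi_t$ belongs to $(E_1)_N$. Equation (10) gives
$$\operatorname{dist}(y,\ker B_N)\ge C^{-1}\prod_{t\in J}M_t^{3/2}$$
On the other hand, $B_0v=\sum_{t\in J}(w_t-a_t)u_t$ for fixed polynomial vectors $u_t$. Consequently,
$$\|B_Ny\|\le C\,\underline N^{-1}\prod_{t\in J}M_t^{3/2}$$
The result follows from Eq. (4). ∎

Combining these theorems with Theorems 3.3 and 3.4 gives the second main result.

**Corollary 4.4.** Under the assumptions of Sec. II.A, exactly one of the following holds for a periodic system.

1. The scalability condition holds. For all $\underline N\ge N_0$, HOC with any $k$ decompositions of overlap $r$ reduces the gap by a factor $\varepsilon$ within $\lceil Ck^2\kappa\ln(1/\varepsilon)\rceil$ iterations.
2. The scalability condition fails. For every $N$ with $\underline N\ge N_0$, there is an instance with $\kappa=1$ and a feasible start from which halving the gap takes at least $\underline N^2/(Cb^{d+2s})$ HOC steps, for every sequence of decompositions with at most $b$ variables per block.

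**Remark 4.5.** Since $Q_a$ is a submodule of a free module over a regular local ring of dimension $d$, we always have $\operatorname{pd}Q_a\le d-1$. Only points with $\iota(a)\le d-2$ need to be tested. Every one-dimensional periodic system therefore satisfies the condition. For $d=2$, the condition says that $B_0$ has its generic rank on the torus $|z_1|=|z_2|=1$.

We next determine when the condition is typical. Fix $n>m$ and the vectors $\nu_j,\omega_i$, with every entry of every $\nu_j-\omega_i$ at least one. Let $V$ be the real vector space of all coefficient arrays $(a_{ij,e})$ with $0\le e\le\nu_j-\omega_i$. We call these the systems with *full stencils*.

**Theorem 4.6.** If $n-m\ge d-2$, the scalability condition holds for Lebesgue-almost every system in $V$. If $1\le n-m\le d-3$, it fails on a nonempty open subset of $V$.

*Proof.* Put $\chi=n-m+1\ge2$. The $m\times n$ matrices of rank less than $m$ have real codimension $\chi$ among real matrices and $2\chi$ among complex matrices.

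Suppose first that $\chi\ge d-1$. The set $W=\{z:\iota(z)\le\chi-2\}$ has real dimension at most $d+\chi-2$. Its real points form a set of dimension at most $\chi-2$.

Evaluation at a real point maps $V$ onto the real matrices. Evaluation at a nonreal point maps $V$ onto the complex matrices, because each entry has two available monomials with a nonreal ratio there. Hence the semialgebraic set
$$\{(A,z)\in V\times W:\operatorname{rank}A(z)<m\}$$
has dimension at most $\dim V+\max(d-\chi-2,-2)<\dim V$. Almost every $A$ therefore has rank $m$ throughout $W$.

The same count over $\mathbb C$, on all of $(\mathbb P^1)^d$, shows that outside a proper algebraic subset of coefficients, the locus $\{z:\operatorname{rank}A(z)<m\}$ is empty or has complex codimension at least $\chi$.

Take $A$ with both properties. Off the locus, $Q_z$ is free. On the locus, the ideal of maximal minors has grade $\chi$, so the Buchsbaum–Rim complex is a free resolution of $\operatorname{coker}A$ of length $\chi$ (Ref. [17], Theorem A2.10). Since $z\notin W$, we get $\operatorname{pd}Q_z\le\chi-1\le\iota(z)$.

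Now suppose that $d\ge\chi+2$. Consider the system that, in the chart $z$, is block diagonal with blocks $I_{m-1}$ and
$$\bigl(z_1,\ \dots,\ z_{\chi-2},\ 1+z_{\chi-1}+z_\chi,\ 1+z_{\chi+1}+z_{\chi+2}\bigr)$$
Let $W_0$ be the real $2\chi$-dimensional manifold on which the first $\chi-2$ coordinates are arbitrary, the next four have modulus one, and the rest equal one. On $W_0$, the displayed row vanishes when the first $\chi-2$ coordinates are zero and both following pairs equal $(e^{2\pi i/3},e^{-2\pi i/3})$. Its real Jacobian there is invertible.

For every nearby system in $V$, the Schur complement of the leading $(m-1)\times(m-1)$ block consequently has a zero $a\in W_0$ at which its complex Jacobian has rank $\chi$. The cokernel of $A$ over $\mathcal O_a$ is then the quotient by a regular sequence of length $\chi$. Thus $\operatorname{pd}Q_a=\chi-1>\iota(a)$. ∎

## V. Convergence Under Nonlinear Constraints

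Now add to Problem (1) convex differentiable constraints $g_l(x)\le0$, $l=1,\dots,m_I$, each of range at most $\rho$. They need not be periodic. Suppose that on the feasible set each $\nabla g_l$ is bounded by $G$ and is $G$-Lipschitz. In this section, $f^*$ is the optimal value with the inequalities included. We handle them by the classical inverse barrier [19].

**Theorem 5.1.** Suppose that $A_Nx^0=c$, that $g_l(x^0)\le-\delta<0$ for all $l$, and that $f(x^0)-f^*\le\Delta$. For $0<\varepsilon\le\Delta$, put
$$\vartheta=\frac{\varepsilon^2\delta}{16m_I\Delta},\qquad\Phi(x)=f(x)+\vartheta\sum_l\frac1{-g_l(x)}$$
with $\Phi=+\infty$ unless all $g_l(x)<0$. Apply HOC to $\Phi$ from $x^0$, using $k$ decompositions of overlap $r$. All iterates are feasible, and $f(x)\le f^*+\varepsilon$ after a number of iterations polynomial in $\overline N$, $k$, $m_I$, $L$, $G$, $\Delta$, $1/\mu$, $1/\delta$, and $1/\varepsilon$.

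*Proof.* The function $\Phi$ is $\mu$-strongly convex and tends to infinity at the boundary of its domain. Each step is therefore well defined and ends at a strictly feasible point.

Let $x^*$ be optimal, and let $t=\varepsilon/(4\Delta)$. Convexity gives
$$\Phi\bigl((1-t)x^*+tx^0\bigr)\le f^*+t\Delta+\frac{\vartheta m_I}{t\delta}=f^*+\frac\varepsilon2$$

Also, $\Phi(x^0)\le f^*+2\Delta$. On the convex set of feasible points with $\Phi\le\Phi(x^0)$, we therefore have $-g_l\ge\delta_0$, where $\delta_0=\vartheta/(2\Delta)$. On this set, $\nabla\Phi$ has Lipschitz constant
$$L'=L+\vartheta m_I\left(G\delta_0^{-2}+2G^2\delta_0^{-3}\right)$$

A step from $x$ to $x'$ decreases $\Phi$ by at least $\mu\|x-x'\|^2/2$. Thus Eq. (6) holds for $\Phi$ with $L'^2/\mu$ in place of $L$, and the rest of the proof of Theorem 3.3 applies. After
$$\left\lceil\left(1+\frac{k^2\Gamma^2L'^2}{2\mu^2\sigma_N^2}\right)\ln\frac{4\Delta}{\varepsilon}\right\rceil$$
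iterations, $\Phi$ is within $\varepsilon/2$ of its constrained minimum. Then $f\le\Phi\le f^*+\varepsilon$. Theorem 3.2 bounds $\sigma_N^{-1}$. ∎

## VI. Application of the Results

### A. Obtaining the Decompositions

For rational stencil coefficients, the following computation is finite and is done once for all sizes.

*Step 1.* Form $A$, and compute sequence (3) by Gröbner basis methods [17].

*Step 2.* Read $r$ from the generator degrees of $E_1$, and use the decompositions of Lemma 2.1.

*Step 3.* For $j=0,\dots,d-2$ and in each chart, decide whether the minors of $B_j$ of order equal to its generic rank have a common zero with at least $d-j$ coordinates of modulus one. The scalability condition holds exactly when no such zero exists.

Step 3 asks whether finitely many systems of real polynomial equations are solvable, which is decidable [20].

### B. Example Problems

Let $d\ge2$, $m=1$, and $n=d$. For an integer $q\ge1$ and nonzero real numbers $\gamma_t$, take
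$$A=\bigl((\xi_1-\gamma_1\eta_1)^q,\ \dots,\ (\xi_d-\gamma_d\eta_d)^q\bigr)$$
with $\nu_t$ equal to $q$ times the $t$th unit vector. For $q=1$, Eq. (2) describes a grid network with a gain or loss along each arc. When all $\gamma_t=1$, it is ordinary conservation of flow.

*The earlier rank condition.* Let $q=1$, and take any decomposition with at least two nonempty blocks. Removing its linking arcs disconnects the grid. Sum the node equations of one component, with weight $\gamma^p$ at node $p$. The internal arcs cancel, leaving a nonzero combination of linking variables alone. The rank condition of Ref. [2] therefore fails for every such decomposition.

*The scalability condition.* The entries of $A$ form a regular sequence, so the Koszul complex serves as sequence (3). The matrices $B_0,\dots,B_{d-2}$ vanish at $z=\gamma$ and have their generic ranks elsewhere, and the later matrices are zero. Hence HOC is scalable if and only if at most one $\gamma_t$ has modulus one.

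*The exact growth rate.* Consider cubes, and write $N\ge q$ for their common side. The degree-$N$ part of the Koszul complex is the tensor product of $d$ injective one-dimensional multiplication maps. Let $s_t$ be the smallest singular value of the $t$th map.

Singular value decomposition of the factors splits the product into Koszul complexes of scalars. Each uses one singular value from every direction in some subset, and a cokernel vector in the other directions. Its nonzero singular values equal the Euclidean norm of the selected scalars. It contributes to $B_N$ exactly when the subset has at least two elements. Therefore
$$\sigma_N^2=\min_{t\ne t'}\,(s_t^2+s_{t'}^2)$$

If $|\gamma_t|\ne1$, then $s_t\ge\bigl||\gamma_t|-1\bigr|^q$. If $|\gamma_t|=1$, then $s_t$ has order $N^{-q}$: repeated summation gives the lower bound, and a sampled smooth bump multiplied by $\gamma_t^{p}$ gives the upper bound.

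When at least two $\gamma_t$ have modulus one, Theorems 3.3 and 3.4 show that, for fixed $\kappa$ and accuracy, the best worst-case step count with bounded subproblems has order exactly $N^{2q}$. Thus the exponent two in Corollary 4.4 is attained, and no single exponent in Corollary 3.5 serves for all systems.

### C. Discussion

The boundary tests in the scalability condition are essential. For $d=3$, $q=1$, and $\gamma=(1/2,1,1)$, the matrix $A(z)$ has full row rank on the whole unit torus. Fourier analysis of the infinite lattice detects no difficulty. Nevertheless, HOC needs order $N^2$ steps, because of slow waves along one face of the box.

Convergence also depends on the closed boundary. Impose $x(p)=x(p-1)$ for $1\le p\le N$, but omit the two end equations required by Eq. (2). The feasible set is a line, and fixing any one variable prevents all motion. The same example can be read as a system whose coefficients fail to be periodic at two cells.

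Inequalities cannot in general be passed to the subproblems unchanged. Minimize $\|x\|^2/2-x(0)$ subject to $x(0)\le x(1)\le\dots\le x(N)$. The origin is not optimal, but it is the solution whenever any variable is fixed at zero. This is the reason for the barrier in Sec. V.

The exponent $s$ obtained from Eq. (5) is not explicit, and we have not determined the exact growth rate for a general system that fails the test. The lower bounds concern HOC steps; they do not cover methods that add extrapolation or global coarse variables.

## VII. Conclusions

For periodic linear equations on a box with closed boundary, and smooth, strongly convex objectives with local terms, HOC needs no regularity condition on the constraints. Subproblems of bounded size always suffice, and the iteration count is polynomial in the size of the box. A rank condition on the syzygy matrices decides whether that count stays bounded on large boxes. When the condition holds, shifted grids attain the bound. When it fails, no repartitioning into bounded subproblems avoids a worst-case slowdown that is at least quadratic. For rational stencils, both the decompositions and the outcome of the test can be computed before any design problem is solved.
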